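\documentclass[a4paper]{article}
\usepackage{times}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Pts}{\mathcal{P}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\Nb}{\mathcal{N}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Sh}{\widehat{\Sigma}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\nm}[1]{\lvert\!\lvert\!\lvert #1\rvert\!\rvert\!\rvert}
\DeclareMathOperator{\rms}{rms}
\DeclareMathOperator{\tr}{trace}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Sharp Risk Analysis of Symmetrized and Anti-Symmetrized Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When a relation is known to be symmetric or anti-symmetric, it is customary to build this knowledge into the kernel by averaging. We determine, up to absolute constants, the worst effect this can have on optimally tuned kernel regression, for an arbitrary bounded kernel and a target in its reproducing kernel Hilbert space. Suppose that ridge regression with the original kernel has risk at most $\rho$ on $N$ examples. The largest possible risk with the symmetrized kernel is then of order $\min\{\rho,N^{-1/2}\}$ if both the kernel and the input distribution are permutation invariant, $\min\{\rho^{2/3},N^{-1/2}\}$ if only one of them is, and $N^{-1/2}$ if neither is. For early stopped gradient flow, one invariance is no better than none. The lower bounds hold for every learner that is given only the symmetrized kernel, and the loss can slow the convergence rate of a fixed problem polynomially. In contrast, data augmentation is safe for every kernel when the distribution is invariant.
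\end{abstract}

\section{Introduction}

In many prediction tasks the input is a pair of objects of the same kind, and exchanging the two objects has a known effect on the output. Similarities and interactions stay the same, whereas preferences change sign. The standard way of giving this knowledge to a kernel method is to average the kernel over the two orders of each pair, with signs in the anti-symmetric case. Kernels of this type are used for predicting protein interactions \citep{benhur}, for ranking \citep{herbrich}, and for learning intransitive preferences \citep{pahikkala10}. The same construction with a general group gives the Haar integration kernels of \citet{haasdonk}.

\citet{pahikkala15} asked whether the averaged kernel really learns better than the original one, and compared the ingredients of the error bound of \citet{hsu} for the two kernels. For a symmetric input distribution, they showed that symmetrization lowers the effective dimension and raises the regularization bias by a factor of at most $1+1/(4\lambda^2+4\lambda)$. This factor diverges as the regularization parameter $\lambda$ tends to zero, so the comparison of the errors themselves remained open.

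The gain has since been quantified for particular kernels: for inner product kernels by \citet{mei} and \citet{bietti}, and in the minimax sense for Sobolev kernels on manifolds by \citet{tahmasebi}. For an invariant distribution and a kernel compatible with the group, \citet{elesedy} proved that averaging an already trained predictor is strictly beneficial. It is also known that using a correct symmetry can be harmful \citep{huang,shao}. The closest such result is that of \citet{lawrence}, who consider ridgeless regression with asymmetric Gaussian inputs. They trace the harm to the coupling of invariant and non-invariant features, a mechanism that also drives our examples. These results do not say how the two kernels compare on a given problem when the kernel and the distribution are arbitrary and each method is properly regularized.

We answer this question for the squared loss and targets in the reproducing kernel Hilbert space. Our main results are as follows:
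\begin{itemize}
\item We determine the largest risk of the symmetrized kernel that is compatible with a given risk $\rho$ of the original kernel. It is of order $\min\{\rho^\gamma,N^{-1/2}\}$. For ridge regression, $\gamma$ is $1$, $2/3$ or $0$ according to whether both, one or neither of the kernel and the distribution are invariant. For gradient flow the exponents are $1$, $0$ and $0$. No algorithm that sees only the symmetrized kernel can improve on this (see Theorem~\ref{mainthm}).
\item When both are invariant, symmetrization does no harm on any target, up to a factor $1+\varepsilon$ and a term of order $1/N$. Our upper bounds cover every compact group and extend to training pairs that share objects (see Theorem~\ref{upperthm}).
\item On a fixed problem with one invariance, a convergence rate $N^{-\alpha}$ of ridge regression can deteriorate to $N^{-\alpha/(2-\alpha)}$, up to logarithms, and no further (see Theorem~\ref{ratethm}).
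\item If the distribution is invariant, training on virtual examples is safe for every kernel. It can therefore be polynomially better than building the symmetry into the kernel (see Theorem~\ref{virtualthm}).
\end{itemize}

\section{Preliminaries}

Let $\X$ be a compact metric space, $\mu$ a Borel probability measure on it, and $K$ a continuous kernel, scaled so that $K(x,x)\le1$. We write $\Hs(K)$ for its reproducing kernel Hilbert space (RKHS), $K_x=K(x,\cdot)$, and $\|\cdot\|_\mu$ for the norm of $L^2(\mu)$. Thus $\|h\|_\mu\le\sup|h|\le\|h\|_{\Hs(K)}$. For a function $h$, the kernel $h(x)h(\bar x)$ is denoted by $h\otimes h$. Unless stated otherwise, $c$ and $C$ are positive absolute constants that may change from line to line.

\begin{definition}[Integral and covariance operators]
The formula $h\mapsto\int h(x)K_x\,d\mu(x)$ defines an operator $T_K$ on $L^2(\mu)$ and an operator $\Sigma$ on $\Hs(K)$. Both are positive semi-definite, with the same nonzero eigenvalues $t_1(K)\ge t_2(K)\ge\cdots$, whose sum is at most $1$.
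\end{definition}

We have $\|h\|_\mu=\|\Sigma^{1/2}h\|_{\Hs(K)}$. We also use two standard facts about a feature representation $K(x,\bar x)=\langle\Phi(x),\Phi(\bar x)\rangle$ (see e.g.\ \citealp[Chapter~4]{steinwart}). The function $\langle w,\Phi(\cdot)\rangle$ belongs to $\Hs(K)$ with norm at most $\|w\|$, and the nonzero eigenvalues of $T_K$ are those of the operator $w\mapsto\int\langle w,\Phi(x)\rangle\Phi(x)\,d\mu(x)$.

\begin{definition}[Training set]\label{sampledef}
Each of the inputs $x_1,\ldots,x_N$ has distribution $\mu$. There are index sets $\Nb_i\ni i$ of size at most $d$, with $j\in\Nb_i$ if and only if $i\in\Nb_j$, such that $x_i$ is independent of $(x_j)_{j\notin\Nb_i}$. The outputs are $y_i=f(x_i)+\xi_i$, where $f\in\Hs(K)$ and, given the inputs, the $\xi_i$ are centered and uncorrelated with variance $\sigma^2$. We write
\[
\tau=d/N,\qquad L=\|f\|_{\Hs(K)},\qquad F=\|f\|_\mu,
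\]
and assume $F>0$.
\end{definition}

Independent inputs have $\tau=1/N$. If the inputs are pairs of independently drawn objects, and the pairs are the edges of a fixed graph of maximum degree $\Delta$, one can take $d=2\Delta$.

\begin{definition}[Learning methods and their risk]
Let $\Sh h=N^{-1}\sum_ih(x_i)K_{x_i}$. For $\lambda>0$ we consider the estimator
\[
\widehat f_\lambda=\varphi_\lambda(\Sh)\,\frac1N\sum_{i=1}^Ny_iK_{x_i},\qquad
\varphi_\lambda(t)=\frac{1-\psi_\lambda(t)}{t}.
\]
The choice $\psi_\lambda(t)=\lambda/(t+\lambda)$ is ridge regression. The choice $\psi_\lambda(t)=e^{-t/\lambda}$ is gradient flow on the squared loss, started at zero and stopped at time $1/\lambda$. The risk and the optimally tuned risk are
\[
R(K,\lambda)=\Ex\|\widehat f_\lambda-f\|_\mu^2,\qquad R^*(K)=\inf_{\lambda>0}R(K,\lambda).
\]
\end{definition}

A statement that does not name the method holds for both. In both cases $\psi_\lambda(t)$ is positive, decreases in $t$ and increases in $\lambda$, and
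\begin{equation}\label{filter}
t\,\psi_\lambda(t)^2\le\frac\lambda4,\qquad \frac{t}{t+\lambda}\le1-\psi_\lambda(t)\le\min\Big\{1,\frac t\lambda\Big\}.
\end{equation}
Letting $\lambda\to\infty$ shows that $R^*(K)\le F^2$.

\section{Pairwise Kernels}

A pairwise kernel is a kernel on $\X=\Pts^2$, where $\Pts$ is a space of objects. The following definition treats its symmetric and anti-symmetric forms at once.

\begin{definition}[Symmetrized kernel]
Let a compact metrizable group $G$, with Haar probability measure $dg$, act continuously on $\X$, and let $\chi:G\to\{-1,1\}$ be a continuous homomorphism. We define
\[
(\Pi h)(x)=\int_G\chi(g)h(gx)\,dg,\qquad
K^G(x,\bar x)=\int_G\int_G\chi(g)\chi(\bar g)K(gx,\bar g\bar x)\,dg\,d\bar g.
\]
\end{definition}

For pairwise kernels, $G$ consists of the identity and the exchange $(v,v')\mapsto(v',v)$. Then $K^G(v,v',\bar v,\bar v')$ equals
\[
\tfrac14\big(K(v,v',\bar v,\bar v')\pm K(v',v,\bar v,\bar v')\pm K(v,v',\bar v',\bar v)+K(v',v,\bar v',\bar v)\big).
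\]
The trivial $\chi$ gives the plus signs and the symmetric form $K^S$. The other $\chi$ gives the anti-symmetric form $K^A$. Throughout the paper the prior knowledge is correct, that is, $\Pi f=f$ on $\X$.

\begin{definition}[Invariance]
The kernel is invariant if $K(gx,g\bar x)=K(x,\bar x)$ for all $g$, $x$ and $\bar x$. The measure is invariant if $\mu(gA)=\mu(A)$ for all $g$ and all Borel sets $A$.
\end{definition}

For pairwise kernels the first property is permutation invariance. It holds for the Kronecker product of a kernel with itself, but need not hold for a learned kernel or one that treats the two positions differently. The second property fails if each pair is listed in a preferred order.

\subsection{Spectral Analysis of Symmetrized Kernels}

\begin{lemma}\label{speclemma}
\begin{enumerate}
\item[(i)] We have $K^G(x,x)\le1$ and $\|f\|_{\Hs(K^G)}\le L$.
\item[(ii)] If $K$ or $\mu$ is invariant, then $t_j(K^G)\le t_j(K)$ for all $j$.
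\item[(iii)] If both are invariant, then $\Pi$ is an orthogonal projection of $L^2(\mu)$ that commutes with $T_K$, and $T_{K^G}=\Pi T_K$.
\end{enumerate}
\end{lemma}
\begin{proof}
The map $\Phi(x)=\int\chi(g)K_{gx}\,dg\in\Hs(K)$ is a feature map of $K^G$. It satisfies $\|\Phi(x)\|\le1$ and $\langle h,\Phi(x)\rangle=(\Pi h)(x)$, which gives (i).

If $\mu$ is invariant, the maps $h\mapsto\chi(g)h(g\,\cdot)$ form a group of unitary operators on $L^2(\mu)$, so their average $\Pi$ is an orthogonal projection. A change of variables gives $T_{K^G}=\Pi T_K\Pi$. If $K$ is invariant, the same maps are unitary on $\Hs(K)$, so $\Pi$ is an orthogonal projection there. Then $\Phi(x)=\Pi K_x$, and $T_{K^G}$ has the nonzero eigenvalues of $\Pi\Sigma\Pi$. In both cases (ii) follows from the min-max principle. If both are invariant, then $T_K(h(g\,\cdot))=(T_Kh)(g\,\cdot)$, which gives (iii).
\end{proof}

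\begin{remark}
For pairwise kernels and invariant $\mu$, part (ii) is due to \citet{pahikkala15}. It is stated there for every $\mu$, but some invariance is needed. In Problem~4 of Section~\ref{mainproof}, $T_K$ has rank one and $T_{K^S}$ has rank $M+1$. By continuity, the inequality still fails if the reversed pairs are given a small positive mass.
\end{remark}

\section{Error Bounds}

To compare two kernels we need lower bounds for the risk as well as upper bounds, and these must cover all values of $\lambda$. Define the bias, the variance and their sum by
\begin{gather*}
B(K,\lambda)=\|\psi_\lambda(T_K)f\|_\mu^2,\qquad
V(K,\lambda)=\frac{\sigma^2}{N}D(K,\lambda),\qquad E=B+V,\\
\text{where}\quad D(K,\lambda)=\sum_j\big(1-\psi_\lambda(t_j(K))\big)^2
\end{gather*}
is a second order version of the effective dimension. The bias increases with $\lambda$ and the variance decreases. By (\ref{filter}),
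\begin{equation}\label{crude}
B(K,\lambda)\le\lambda L^2/4,\qquad D(K,\lambda)\le1/\lambda .
\end{equation}

\begin{proposition}\label{riskprop}
There are absolute constants $C_0$ and $C$ with the following property. For $0<\varepsilon\le1/2$, let $\lambda_\varepsilon=C_0\tau/\varepsilon^2$ and $E_\varepsilon(K)=\inf_{\lambda\ge\lambda_\varepsilon}E(K,\lambda)$. Then
\[
\Big|\sqrt{R^*(K)}-\sqrt{E_\varepsilon(K)}\Big|\le\varepsilon\sqrt{E_\varepsilon(K)}+C\sqrt\tau L/\varepsilon .
\]
\end{proposition}
\noindent See Section~\ref{riskproof} for a proof.

The expression $E$ is classical. For independent inputs, \citet{hsu} and \citet{mourtada} prove related upper bounds, and \citet{li24} prove that $E$ is asymptotically exact under assumptions on the eigenvalues and eigenfunctions. Our proof adapts the leave-one-out method \citep{bousquet,mourtada}, and passes to gradient flow by a contour integral as in \citet{li24}. We mostly use the case $\varepsilon=1/2$. With $\lambda_0=\lambda_{1/2}$ and $E_0=E_{1/2}$, it gives
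\begin{equation}\label{twosided}
R^*(K)\le C\big(E_0(K)+\tau L^2\big),\qquad E_0(K)\le C\big(R^*(K)+\tau L^2\big).
\end{equation}
By Lemma~\ref{speclemma}(i), the proposition, (\ref{crude}) and (\ref{twosided}) also hold for $K^G$, with the same $L$.

\subsection{Guarantees for the Symmetrized Kernel}

\begin{theorem}\label{upperthm}
\begin{enumerate}
\item[(a)] If $K$ and $\mu$ are both invariant, then for $0<\varepsilon\le1$,
\[
R^*(K^G)\le(1+\varepsilon)R^*(K)+C\tau L^2/\varepsilon^3 .
\]
If moreover $T_K$ has infinite rank, and $K$, $\mu$, $f$, $d$ and $\sigma>0$ are fixed, then $\limsup_{N\to\infty}R^*(K^G)/R^*(K)\le1$.
\item[(b)] If $K$ or $\mu$ is invariant, then ridge regression satisfies
\[
R^*(K^G)\le C\Big(\frac{L^2}{F}\big(R^*(K)+\tau L^2\big)\Big)^{2/3}.
\]
\item[(c)] In all cases, $R^*(K^G)\le C\big(\sigma L/\sqrt N+\tau L^2\big)$.
\item[(d)] If $K$ is invariant and $\mu(gA)\le\kappa\mu(A)$ for all $g$ and $A$, then ridge regression satisfies $R^*(K^G)\le C\kappa^4\big(R^*(K)+\tau L^2\big)$.
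\end{enumerate}
\end{theorem}
\noindent See Section~\ref{upperproof} for a proof.

Part (a) confirms the usual intuition for every target separately. Its proof also identifies the gain: the bias is unchanged, and the variance drops by $V(K-K^G,\lambda)$. Part (d) shows that, for ridge regression with an invariant kernel, a bounded preference for one order of the pairs costs only a constant factor.

\subsection{The Price of Symmetrization}

Parts (b) and (c) allow symmetrization to be harmful. Our main result shows that all of the harm they allow does occur.

\begin{definition}[Price of symmetrization]
A problem is standard if its $N$ inputs are independent, the noise terms are independent standard Gaussian variables that are independent of the inputs, $F\ge1/2$ and $L\le4$. Fix a learning method and a set of invariance assumptions. The price $W_N(\rho)$ is the supremum of $R^*(K^G)$ over all standard problems $(\X,G,\chi,K,\mu,f)$ that satisfy these assumptions and have $R^*(K)\le\rho$.
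\end{definition}

\begin{theorem}\label{mainthm}
For all $N\ge1$ and $\rho\ge C/N$,
\[
c\min\{\rho^\gamma,N^{-1/2}\}\le W_N(\rho)\le C\min\{\rho^\gamma,N^{-1/2}\},
\]
where the exponent $\gamma$ is given by the following table.
\begin{center}
\begin{tabular}{l|cccc}
assumed invariant & $K$ and $\mu$ & only $\mu$ & only $K$ & neither\\\hline
ridge regression & $1$ & $2/3$ & $2/3$ & $0$\\
gradient flow & $1$ & $0$ & $0$ & $0$
\end{tabular}
\end{center}
Each lower bound is attained by pairwise kernels, both for $K^S$ and for $K^A$. It is attained on a finite family of problems that share the same $\mu$ and $K^G$ and all have $R^*(K)\le\rho$. Every estimator that is given only $\mu$, $K^G$ and the training set has average risk at least $c\min\{\rho^\gamma,N^{-1/2}\}$ on this family.
\end{theorem}
\noindent See Section~\ref{mainproof} for a proof.

For example, even under a symmetric distribution, symmetrization can turn a risk of order $1/N$ into one of order $N^{-2/3}$ for ridge regression and $N^{-1/2}$ for gradient flow. By the last claim, neither a data-dependent choice of $\lambda$ nor a different algorithm repairs this.

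The reason is as follows. The target can be the sum of two dominant features of $K$ whose anti-symmetric parts cancel. Symmetrization shrinks one of them to a small amplitude $\eta$, at which it is indistinguishable from many irrelevant features. This component can then no longer be learned, which costs $\eta^2$. With the original kernel, ridge regression suppresses the irrelevant features at a total cost of $\eta^3$.

\subsection{Convergence Rates}

The extremal problems of Theorem~\ref{mainthm} depend on $N$. The loss also occurs on a single problem at all large sample sizes.

\begin{theorem}\label{ratethm}
Consider ridge regression with independent inputs and fixed $\sigma>0$, and let $2/3<\alpha<1$. If $K$, $\mu$ and $f$ are fixed, $K$ or $\mu$ is invariant, and $R^*(K)=O(N^{-\alpha})$, then
\[
R^*(K^G)=O\big(N^{-\alpha/(2-\alpha)}\big).
\]
Conversely, let $\Pts$ be the circle and $\mu$ the uniform measure on $\Pts^2$. There are a pairwise kernel $K$ and a symmetric $f\in\Hs(K)$ such that
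\[
R^*(K)=O(N^{-\alpha}),\qquad R^*(K^S)=\Omega\big(N^{-\alpha/(2-\alpha)}/\log^2N\big).
\]
\end{theorem}
\noindent See Section~\ref{rateproof} for a proof. The kernel used there is a symmetric kernel of Sobolev type with two additional features.

\subsection{Virtual Examples}

Another way of using the prior knowledge is to keep the kernel and to train on the virtual examples $(gx_i,\chi(g)y_i)$, $g\in G$. For an invariant kernel this is known to be equivalent to using $K^G$ \citep{brunner,li19}. In general, augmentation acts as feature averaging together with an additional penalty \citep{dao}, and it reduces variance by averaging over orbits \citep{chen}. It turns out to enjoy the guarantee of Theorem~\ref{upperthm}(a) with no assumption on the kernel.

\begin{theorem}\label{virtualthm}
Let $G$ be finite, $\mu$ invariant and $K$ arbitrary. Let $R^*_{\mathrm{virt}}(K)$ be the optimally tuned risk of training with $K$ on the $N|G|$ virtual examples. Then for $0<\varepsilon\le1$,
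\[
R^*_{\mathrm{virt}}(K)\le(1+\varepsilon)R^*(K)+C\tau L^2/\varepsilon^3 .
\]
\end{theorem}
\noindent See Section~\ref{virtualproof} for a proof.

In the example of Theorem~\ref{ratethm}, virtual examples therefore retain the rate $N^{-\alpha}$ that the symmetrized kernel loses. This contrasts with comparisons based on upper bounds, which favor feature averaging over augmentation \citep{lyle}.

\section{Proofs}

\subsection{Proof of Proposition~\ref{riskprop}}\label{riskproof}

We work in the complexification of $\Hs(K)$ and denote its norm by $\|\cdot\|$. For a random element $W$ of this space, let $\nm{W}=(\Ex\|W\|_\mu^2)^{1/2}$. For numbers $a_1,\ldots,a_N$, let $\rms_ia_i=(N^{-1}\sum_ia_i^2)^{1/2}$.

If $\zeta\ne0$ and $|\arg\zeta|\le3\pi/4$, then for $t\ge0$,
\begin{equation}\label{sector}
|t+\zeta|\ge(t+|\zeta|)\cos(3\pi/8)\ge(t+|\zeta|)/3 .
\end{equation}
With $\ell=|\zeta|/9$, every bounded operator $A\ge0$ therefore satisfies
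\begin{equation}\label{resbounds}
\|(A+\zeta)^{-1}\|\le1/\ell,\qquad\|A^{1/2}(A+\zeta)^{-1}\|^2\le1/(4\ell).
\end{equation}

\begin{lemma}\label{reslemma}
Let $\zeta$ be as above, with $\delta=\tau/\ell\le1/100$. Put $Q=(\Sh+\zeta)^{-1}$ and $Q_0=(\Sigma+\zeta)^{-1}$. Then
\[
\nm{(Q-Q_0)f}\le\sqrt\delta\,\|Q_0f\|_\mu,\qquad
\rms_i\nm{(Q-Q_0)K_{x_i}}\le\sqrt\delta\,\nm{Q_0K_{x_1}} .
\]
\end{lemma}
\begin{proof}
For $I\subseteq\{1,\ldots,N\}$ and a non-random element $w$, define
\begin{align*}
\Sh_Ih&=\frac1N\sum_{i\in I}h(x_i)K_{x_i},& Q_I&=(\Sh_I+\zeta)^{-1},\\
z_i&=w(x_i)K_{x_i}-\Sigma w,& z_I&=\frac1N\sum_{i\in I}z_i .
\end{align*}
We first show that
\begin{equation}\label{key}
\nm{Q_Iz_I}\le\beta\|w\|_\mu,\qquad\text{where }\beta=\tfrac12\sqrt\delta+2\delta+\delta^{3/2}.
\end{equation}
We may assume that $I$ is not empty. Let $r=\|w\|_\mu$, $u=Q_Iz_I$ and $p_i=(\Ex|u(x_i)|^2)^{1/2}$. The $z_i$ are centered, $\Ex\|z_i\|^2\le r^2$, and $z_i$ is independent of $z_j$ for $j\notin\Nb_i$. Hence $\Ex\|z_I\|^2\le|I|dr^2/N^2$, and (\ref{resbounds}) gives
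\[
p^2:=\frac1{|I|}\sum_{i\in I}p_i^2=\frac N{|I|}\,\Ex\|\Sh_I^{1/2}u\|^2\le\frac{\delta r^2}4 .
\]
For $i\in I$ let $u_i=Q_{I\setminus\Nb_i}z_{I\setminus\Nb_i}$, which is independent of $x_i$. From $(\Sh_I+\zeta)u=z_I$ we get
\[
u-u_i=Q_{I\setminus\Nb_i}\,\frac1N\sum_{j\in I\cap\Nb_i}\big(z_j-u(x_j)K_{x_j}\big),
\]
and therefore
\[
q_i:=(\Ex\|u-u_i\|^2)^{1/2}\le\frac1{N\ell}\sum_{j\in I\cap\Nb_i}(r+p_j).
\]
By independence, $\nm{u_i}^2=\Ex|u_i(x_i)|^2$. Thus $\nm{u}\le\nm{u_i}+q_i\le p_i+2q_i$. We average this over $i\in I$. Each $j$ lies in at most $d$ of the sets $\Nb_i$, so $\nm{u}\le p+2\delta(r+p)$, which proves (\ref{key}).

Take $w=Q_0f$ and $I=\{1,\ldots,N\}$. Then $(Q-Q_0)f=-Qz_I$, and the first claim follows because $\beta\le\sqrt\delta$.

For the second claim, let $m=\nm{Q_0K_{x_1}}$ and $e=\rms_i\nm{(Q-Q_0)K_{x_i}}$. Fix $i$, let $I$ be the complement of $\Nb_i$, and take $w=Q_0K_{x_i}$. The resolvent identity gives
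\begin{align}
(Q_I-Q_0)K_{x_i}&=-Q_Iz_I+\frac{|\Nb_i|}NQ_I\Sigma w,\label{far}\\
(Q-Q_I)K_{x_i}&=-\frac1N\sum_{j\in\Nb_i}(Q_IK_{x_i})(x_j)\,QK_{x_j}.\label{near}
\end{align}
Conditioning on $x_i$ does not change the law of $(x_j)_{j\in I}$, so (\ref{key}) applies conditionally. Since $\|\Sigma w\|\le\|w\|_\mu$, the norm $\nm{\cdot}$ of (\ref{far}) is at most $(\beta+\delta)m$. In (\ref{near}) we have $|(Q_IK_{x_i})(x_j)|\le1/\ell$. By the Cauchy--Schwarz inequality and the same counting as above, the root mean square over $i$ of the norm of (\ref{near}) is at most $\delta\rms_j\nm{QK_{x_j}}\le\delta(m+e)$. Hence
\[
e\le\frac{\beta+2\delta}{1-\delta}\,m\le\sqrt\delta\,m .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{riskprop}]
We omit the argument $K$. Since
\[
\widehat f_\lambda-f=-\psi_\lambda(\Sh)f+\frac1N\sum_i\xi_i\,\varphi_\lambda(\Sh)K_{x_i},
\]
we have
\begin{equation}\label{decomp}
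R(\lambda)=\nm{\psi_\lambda(\Sh)f}^2+\frac{\sigma^2}Nv_\lambda^2,\qquad v_\lambda=\rms_i\nm{\varphi_\lambda(\Sh)K_{x_i}} .
\end{equation}
The population counterparts are $\|\psi_\lambda(\Sigma)f\|_\mu^2=B(\lambda)$ and $\nm{\varphi_\lambda(\Sigma)K_{x_i}}^2=D(\lambda)$.

\emph{Large $\lambda$.} Let $|\zeta|\ge\lambda\ge900\tau$ and $|\arg\zeta|\le3\pi/4$. By (\ref{resbounds}), $\|Q_0f\|_\mu\le3L/(2\sqrt{|\zeta|})$. By (\ref{sector}) and (\ref{filter}), $\nm{Q_0K_{x_1}}^2=\sum_jt_j^2/|t_j+\zeta|^2\le9D(\lambda)$. The two bounds of Lemma~\ref{reslemma} are therefore at most $5\sqrt\tau L/|\zeta|$ and $9\sqrt{\tau D(\lambda)/\lambda}$. We deduce that, for an absolute constant $C_1$,
\begin{align}
\nm{(\psi_\lambda(\Sh)-\psi_\lambda(\Sigma))f}&\le C_1\sqrt\tau L,\label{biasest}\\
\rms_i\nm{(\varphi_\lambda(\Sh)-\varphi_\lambda(\Sigma))K_{x_i}}&\le C_1\sqrt{\tau D(\lambda)/\lambda}.\label{varest}
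\end{align}
For ridge regression this is the case $\zeta=\lambda$. For gradient flow, let $\Gamma$ consist of the arc $|\zeta|=\lambda$, $|\arg\zeta|\le3\pi/4$ and the rays $|\zeta|\ge\lambda$, $\arg\zeta=\pm3\pi/4$, oriented counterclockwise around the negative axis. For every bounded $A\ge0$, the residue theorem gives
\[
\psi_\lambda(A)=\frac1{2\pi\mathrm i}\int_\Gamma e^{\zeta/\lambda}(A+\zeta)^{-1}d\zeta,\qquad
\varphi_\lambda(A)=\frac1{2\pi\mathrm i}\int_\Gamma e^{\zeta/\lambda}(A+\zeta)^{-1}\frac{d\zeta}\zeta .
\]
The integral $\int_\Gamma|e^{\zeta/\lambda}|\,|d\zeta|/|\zeta|$ is an absolute constant, so (\ref{biasest}) and (\ref{varest}) follow from Minkowski's inequality.

Put $C_0=\max\{900,C_1^2\}$. For $\lambda\ge\lambda_\varepsilon$, the right-hand side of (\ref{varest}) is at most $\varepsilon\sqrt{D(\lambda)}$, and (\ref{decomp}) gives
\begin{equation}\label{largelambda}
\big|\sqrt{R(\lambda)}-\sqrt{E(\lambda)}\big|\le\varepsilon\sqrt{E(\lambda)}+C_1\sqrt\tau L .
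\end{equation}

\emph{Small $\lambda$.} Let $\lambda\le\lambda_\varepsilon$, write $D=D(\lambda_\varepsilon)$, and consider
\begin{align*}
Z(\lambda)&=\frac1N\sum_i\big\langle\varphi_\lambda(\Sh)K_{x_i},\varphi_{\lambda_\varepsilon}(\Sigma)K_{x_i}\big\rangle_\mu\\
&=\tr\Big[\big(1-\psi_{\lambda_\varepsilon}(\Sigma)\big)\big(1-\psi_\lambda(\Sh)\big)\Big].
\end{align*}
The first factor is positive semi-definite and the second increases as $\lambda$ decreases, so $Z(\lambda)\ge Z(\lambda_\varepsilon)$. By the Cauchy--Schwarz inequality and (\ref{varest}),
\[
v_\lambda\sqrt D\ge\Ex Z(\lambda)\ge\Ex Z(\lambda_\varepsilon)\ge(1-\varepsilon)D .
\]
Together with (\ref{decomp}) and (\ref{crude}), this gives
\[
\sqrt{R(\lambda)}\ge(1-\varepsilon)\sqrt{V(\lambda_\varepsilon)}\ge(1-\varepsilon)\sqrt{E(\lambda_\varepsilon)}-\sqrt{\lambda_\varepsilon}L/2 .
\]
Taking infima in this inequality and in (\ref{largelambda}) completes the proof.
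\end{proof}

\subsection{Proof of Theorem~\ref{upperthm}}\label{upperproof}

\begin{proof}
(a) By Lemma~\ref{speclemma}(iii), $T_K$ is the direct sum of $T_{K^G}$ on the range of $\Pi$ and $T_{K-K^G}$ on its orthogonal complement. The range contains $f$. Hence
\begin{equation}\label{gain}
E(K^G,\lambda)=E(K,\lambda)-V(K-K^G,\lambda)\le E(K,\lambda).
\end{equation}
For $\varepsilon\le1/2$, Proposition~\ref{riskprop} applied first to $K^G$ and then to $K$ gives
\begin{align}
\sqrt{R^*(K^G)}&\le(1+\varepsilon)\sqrt{E_\varepsilon(K)}+C\sqrt\tau L/\varepsilon\label{half}\\
&\le\frac{1+\varepsilon}{1-\varepsilon}\sqrt{R^*(K)}+C\sqrt\tau L/\varepsilon .\nonumber
\end{align}
We square this using $(a+b)^2\le(1+\varepsilon)a^2+(1+1/\varepsilon)b^2$, and replace $\varepsilon$ by $\varepsilon/10$. This proves the inequality.

For the limit it suffices to show that $NR^*(K)\to\infty$. By monotonicity, every $\lambda>0$ satisfies
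\begin{equation}\label{minbound}
E_0(K)\ge\min\{B(K,\lambda),V(K,\lambda)\}.
\end{equation}
As $B(K,\lambda)>0$, we get $\liminf_NNE_0(K)\ge\sigma^2D(K,\lambda)$. The right-hand side is unbounded as $\lambda\to0$, and the claim follows from (\ref{twosided}).

(b) By (\ref{twosided}), there is a $\lambda$ with $E(K,\lambda)\le r:=C(R^*(K)+\tau L^2)$, where $C\ge1$. Put $S=(rL^2/F)^{2/3}$, and note that $S\ge(rF)^{2/3}$ because $L\ge F$. If $r\ge F^2/4$, then $R^*(K^G)\le F^2\le4S$. Otherwise $\tau L^2\le r\le S$. Since $\|T_K\|\le1$, ridge regression has
\begin{equation}\label{saturation}
B(K,\lambda)\ge F^2\lambda^2/(1+\lambda)^2 ,
\end{equation}
which forces $\lambda<1$ and then $\lambda\le2\sqrt r/F$. For every $\lambda'>0$, Lemma~\ref{speclemma}(ii) gives
\[
V(K^G,\lambda')\le V(K,\lambda')\le\max\{1,(\lambda/\lambda')^2\}\,V(K,\lambda).
\]
Together with (\ref{crude}) this yields
\[
E(K^G,\lambda')\le\frac{\lambda'L^2}4+r+\frac{4r^2}{F^2\lambda'^2}.
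\]
For $\lambda'=\lambda_0+(r/(FL))^{2/3}$, each term is at most $CS$. Now (\ref{twosided}) gives $R^*(K^G)\le CS$.

(c) By (\ref{crude}), $E(K^G,\lambda)\le\lambda L^2/4+\sigma^2/(N\lambda)$. Take $\lambda=\lambda_0+\sigma/(L\sqrt N)$ and use (\ref{twosided}).

(d) We indicate the measure by a subscript. Let $\nu$ and $\nu'$ be probability measures with $p=d\nu/d\nu'\in[1/\kappa,\kappa]$. We claim that $E_\nu\le2\kappa^2E_{\nu'}$ for every kernel and every $\lambda$. The inequality $\Sigma_\nu\le\kappa\Sigma_{\nu'}$ gives $V_\nu\le\kappa^2V_{\nu'}$. For the bias, the quantity
\[
A_\nu=\min_h\big\{\|f-T_\nu h\|_\nu^2+\lambda^2\|h\|_\nu^2\big\}=\lambda^2\big\langle f,(T_\nu^2+\lambda^2)^{-1}f\big\rangle_\nu
\]
lies between $B_\nu$ and $2B_\nu$. Since $T_\nu(h/p)=T_{\nu'}h$ and $\|h/p\|_\nu^2\le\kappa\|h\|_{\nu'}^2$, we have $A_\nu\le\kappa A_{\nu'}$. This proves the claim.

The measure $\bar\mu(A)=\int\mu(gA)\,dg$ is invariant, and $d\mu/d\bar\mu\in[1/\kappa,\kappa]$. By the claim and (\ref{gain}),
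\[
E_\mu(K^G,\lambda)\le2\kappa^2E_{\bar\mu}(K^G,\lambda)\le2\kappa^2E_{\bar\mu}(K,\lambda)\le4\kappa^4E_\mu(K,\lambda).
\]
We conclude by (\ref{twosided}).
\end{proof}

\subsection{Proof of Theorem~\ref{mainthm}}\label{mainproof}

\begin{proof}
The upper bounds follow from parts (a)--(c) of Theorem~\ref{upperthm}, because $\tau=1/N\le\rho$. We prove the lower bounds for $K^S$ first.

\emph{The problems.} Fix an integer $1\le M\le\sqrt N$ and put $\eta=\sqrt{M/N}$, so that $M\eta^2\le1$. Let $\Pts=\{0,\ldots,M\}\times\{-1,1\}$, and let $[j,s]$ denote the pair $((j,s),(j,-s))$. Exchanging its two objects changes the sign of $s$. All functions below vanish on the other pairs. We regard $s$ as a function of the pair, and write $\ind_j$ for the indicator of $\{[j,1],[j,-1]\}$. For $\omega\in\{-1,1\}^M$, define
\begin{gather*}
u=\sum_{j=1}^M\omega_j\ind_j,\qquad a_1=\eta u+s\ind_0,\qquad a_2=(1-s)\ind_0,\\
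f=a_1+a_2=\ind_0+\eta u,\qquad
J=\eta^2\Big(M\sum_{j=1}^M\ind_j\otimes\ind_j-u\otimes u\Big).
\end{gather*}
The function $f$ is symmetric, and $J$ is a kernel by the Cauchy--Schwarz inequality. The kernel
\[
K_0=\ind_0\otimes\ind_0+\eta^2u\otimes u+J=\ind_0\otimes\ind_0+M\eta^2\sum_{j=1}^M\ind_j\otimes\ind_j
\]
does not depend on $\omega$. Let the index $j=0$ have probability $1/2$, and every other index probability $1/(2M)$. Under $\mu_\pm$ the sign $s$ is uniform and independent of $j$, and under $\mu_+$ it equals $1$. We consider four problems.
\begin{center}
\begin{tabular}{clcl}
Problem & $5K$ & $\mu$ & invariant\\\hline
1 & $K_0$ & $\mu_\pm$ & $K$ and $\mu$\\
2 & $a_1\otimes a_1+a_2\otimes a_2+J$ & $\mu_\pm$ & $\mu$\\
3 & $K_0+(su)\otimes(su)$ & $\mu_+$ & $K$\\
4 & $a_1\otimes a_1+a_2\otimes a_2+(1-s)(1-\bar s)J$ & $\mu_+$ & neither
\end{tabular}
\end{center}
Here $\bar s$ is the sign of the second argument. In all four problems $K(x,x)\le1$ and $F^2=(1+\eta^2)/2\in[1/2,1]$. Moreover $L^2\le10$. This follows from $f=a_1+a_2$ in Problems~2 and~4, and from $f=\ind_0+\sum_j(\omega_j/\sqrt M)(\sqrt M\eta\ind_j)$ in Problems~1 and~3. So the problems are standard. Finally, $\Pi a_1=\eta u$, $\Pi a_2=\ind_0$, and $\Pi(sh)=0$ for every symmetric $h$. Hence $K^S=K_0/5$ in all four problems and for all $\omega$.

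\emph{The risk with the symmetrized kernel.} We use Assouad's method (see e.g.\ \citealp{tsybakov}). Consider any estimator $\widehat f$ that does not depend on $\omega$, and draw $\omega$ uniformly. Fix $j\ge1$, and condition on the inputs and on the other coordinates of $\omega$. If $n_j$ inputs have index $j$, the two possible laws of the outputs have Kullback--Leibler divergence $2n_j\eta^2$. By Pinsker's inequality, their total variation distance is at most $\eta\sqrt{n_j}$. Since $(t-\eta)^2+(t+\eta)^2\ge2\eta^2$ for all $t$, and $\Ex n_j=N/(2M)$, we get
\[
\Ex\big(\widehat f([j,s])-\eta\omega_j\big)^2\ge\eta^2\big(1-\eta\,\Ex\sqrt{n_j}\big)\ge\eta^2\big(1-1/\sqrt2\big).
\]
The indices $j\ge1$ have total probability $1/2$, so the average risk is at least $\eta^2/7=M/(7N)$.

This applies to both learning methods with the kernel $K^S$ and any fixed $\lambda$. Their risk does not depend on $\omega$. Indeed, the Gram matrix of $K^S$ is block diagonal with respect to $j$, so changing the signs of $\omega_j$ and of the noise at index $j$ only changes the sign of the error at that index. Hence $R^*(K^S)\ge M/(7N)$ for every $\omega$.

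\emph{The risk with the original kernel.} We use (\ref{twosided}), where now $\lambda_0=4C_0/N$. The rank of $T_K$ is $M+1$ in Problem~1. It is one in Problem~4, where $5K=f\otimes f$ on the support of $\mu$. Taking $\lambda=\lambda_0$ and using (\ref{crude}) for the bias, we get $R^*(K)\le CM/N$ in Problem~1 and $R^*(K)\le C/N$ in Problem~4.

In Problems~2 and~3, the range of $T_J$ consists of the functions $\sum_{j\ge1}c_j\ind_j$ with $\sum_jc_j\omega_j=0$. It is orthogonal to the other features, and $T_K$ equals $\eta^2/10$ on it. The remaining part of $T_K$ acts on a plane that contains $f$, and both of its eigenvalues there are at least $1/30$. To see this in Problem~2, note that the Gram matrix of $a_1$ and $a_2$ in $L^2(\mu)$ is
\[
\begin{pmatrix}(1+\eta^2)/2&-1/2\\-1/2&1\end{pmatrix},
\]
whose eigenvalues are at least $(3-\sqrt5)/4>1/6$. In Problem~3, the eigenfunctions are $\ind_0$ and $u$, with eigenvalues $1/10$ and $(1+\eta^2)/10$. By (\ref{filter}) and $M/N=\eta^2$, both problems satisfy
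\[
E(K,\lambda)\le\psi_\lambda(1/30)^2+\frac2N+\frac{\eta^6}{\lambda^2}.
\]
For ridge regression the first term is at most $900\lambda^2$, and $\lambda=\lambda_0+\eta^{3/2}$ gives $R^*(K)\le C((M/N)^{3/2}+1/N)$. For gradient flow the first term is at most $C\lambda^4$. As $\eta^6\le N^{-3/2}$, the choice $\lambda=\lambda_0+N^{-1/4}$ gives $R^*(K)\le C/N$.

\emph{The choice of $M$.} In the cases with $\gamma=0$ we have shown that $R^*(K)\le C/N$, and we take $M=\lfloor\sqrt N\rfloor$. In the other cases we have shown that $R^*(K)\le C((M/N)^{1/\gamma}+1/N)$, and we take $M=\lfloor\min\{c_1N\rho^\gamma,\sqrt N\}\rfloor$ with a small absolute constant $c_1$. If $N\rho$ exceeds a sufficiently large absolute constant, then in all cases $M\ge1$, $R^*(K)\le\rho$ and $M/N\ge c\min\{\rho^\gamma,N^{-1/2}\}$.

\emph{The anti-symmetric form.} Replace $f$ by $sf$ and $K$ by $s\bar sK$. The new target is anti-symmetric, the invariance properties are unchanged, and the anti-symmetric form of the new kernel is $s\bar sK_0/5$. Multiplying outputs and predictions by the known signs $s$ turns the new problems into the old ones, so all risks are the same.
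\end{proof}

\subsection{Proof of Theorem~\ref{ratethm}}\label{rateproof}

\begin{proof}
In this proof the constants may depend on the problem. By (\ref{twosided}), for each $N$ there is a $\lambda^{(N)}$ with $E(K,\lambda^{(N)})\le CN^{-\alpha}$. By (\ref{saturation}), $\lambda^{(N)}\le CN^{-\alpha/2}$ for large $N$. Since $D$ is decreasing, $D(K,CN^{-\alpha/2})\le C'N^{1-\alpha}$ for all large $N$. Hence $D(K,\lambda)=O(\lambda^{-2(1-\alpha)/\alpha})$ as $\lambda\to0$. By Lemma~\ref{speclemma}(ii) and (\ref{crude}),
\[
E(K^G,\lambda)\le C\big(\lambda+\lambda^{-2(1-\alpha)/\alpha}/N\big)
\]
for small $\lambda$. Taking $\lambda=\lambda_0+N^{-\alpha/(2-\alpha)}$ and using (\ref{twosided}) proves the upper bound.

For the example, let $b=\alpha/(2-2\alpha)>1$, so that $2b/(2b+1)=\alpha$ and $b/(b+1)=\alpha/(2-\alpha)$. Let $\Pts=\mathbb R/\mathbb Z$. Let $e_1,e_2,\ldots$ be a uniformly bounded orthonormal sequence of continuous symmetric functions on $\Pts^2$ with mean zero, such as the symmetrized trigonometric basis without the constant. Put $c_j=j^{-1/2}/\log(j+1)$, which is square summable, and
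\begin{gather*}
J=\sum_jj^{-b}e_j\otimes e_j,\qquad u=\sum_jc_jj^{-b/2}e_j,\qquad a(v,v')=\sqrt2\sin2\pi(v-v'),\\
K=J+(u+a)\otimes(u+a)+(1-a)\otimes(1-a),\qquad f=1+u .
\end{gather*}
Both series converge uniformly. The function $f=(u+a)+(1-a)$ is symmetric and belongs to $\Hs(K)$. We suppress the constant factor that makes $K(x,x)\le1$, as it only rescales $\lambda$.

The function $a$ is anti-symmetric with unit norm. Hence $T_J(2+a)=0$ and $\langle u+a,2+a\rangle_\mu=\langle1-a,2+a\rangle_\mu=1$, so that $f=T_K(2+a)$. This gives $B(K,\lambda)\le5\lambda^2$. Since $T_K-T_J$ has rank two, $D(K,\lambda)\le2+D(J,\lambda)=O(\lambda^{-1/b})$. Taking $\lambda$ of order $N^{-b/(2b+1)}$ yields $R^*(K)=O(N^{-\alpha})$.

On the other hand, $K^S=J+u\otimes u+1\otimes1$. The constant function is an eigenfunction of $T_{K^S}$. On its orthogonal complement, the Sherman--Morrison formula gives
\[
(T_{K^S}+\lambda)^{-1}u=\frac{(T_J+\lambda)^{-1}u}{1+\langle u,(T_J+\lambda)^{-1}u\rangle_\mu},
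\]
and the denominator is at most $1+\sum_jc_j^2$. For small $\lambda$ it follows that
\[
B(K^S,\lambda)\ge c\,\|\lambda(T_J+\lambda)^{-1}u\|_\mu^2\ge\frac c4\sum_{j\ge\lambda^{-1/b}}c_j^2j^{-b}\ge\frac{c'\lambda}{\log^2(1/\lambda)} .
\]
Also $D(K^S,\lambda)\ge D(J,\lambda)\ge c\lambda^{-1/b}$. Inequality (\ref{minbound}), applied to $K^S$ with $\lambda=N^{-b/(b+1)}$, now gives $E_0(K^S)\ge cN^{-b/(b+1)}/\log^2N$. This is of larger order than $1/N$, so (\ref{twosided}) gives the same lower bound for $R^*(K^S)$.
\end{proof}

\subsection{Proof of Theorem~\ref{virtualthm}}\label{virtualproof}

\begin{proof}
Each of the $N|G|$ inputs $gx_i$ has distribution $\mu$. These inputs satisfy Definition~\ref{sampledef} with the index sets $\Nb_i\times G$, so $\tau$ is unchanged. The estimates (\ref{biasest}) and (\ref{varest}) involve only the inputs, and hence hold for the empirical covariance operator $\Sh$ of the enlarged set.

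From $\Pi f=f$ we get $\chi(g)y_i=f(gx_i)+\chi(g)\xi_i$. The error of the estimator is therefore
\[
-\psi_\lambda(\Sh)f+\frac1N\sum_i\xi_i\,\frac1{|G|}\sum_{g\in G}\chi(g)\varphi_\lambda(\Sh)K_{gx_i}.
\]
By the convexity of the squared norm, its risk is at most
\[
\nm{\psi_\lambda(\Sh)f}^2+\frac{\sigma^2}N\cdot\frac1{N|G|}\sum_{i,g}\nm{\varphi_\lambda(\Sh)K_{gx_i}}^2 .
\]
For $\varepsilon\le1/2$ and $\lambda\ge\lambda_\varepsilon$, (\ref{biasest}) and (\ref{varest}) bound the square root of this by $(1+\varepsilon)\sqrt{E(K,\lambda)}+C_1\sqrt\tau L$. Thus (\ref{half}) holds with $R^*_{\mathrm{virt}}(K)$ in place of $R^*(K^G)$, and we conclude as in the proof of Theorem~\ref{upperthm}(a).
\end{proof}

\end{document}
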